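# Optimal Bayes Regret in Random-Effect Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the Bayes regret of the Gaussian random-effect bandit, where $K$ arm means are drawn from a common normal distribution. Zhu and Kveton (2022) proved an $\tilde O(\sqrt{Kn})$ bound for an algorithm that learns the prior mean but is given the prior and noise variances. Later work obtained polylogarithmic bounds for a known prior, without a matching finite-time lower bound. We find the optimal regret up to a universal constant factor, for every number of arms, horizon, prior variance, and noise variance. The lower bound holds even for agents that know all of these parameters. We match it with a UCB algorithm, AdaReUCB, whose only input is $K$.

## 1 INTRODUCTION

In a stochastic multi-armed bandit, an agent repeatedly pulls one of $K$ arms and tries to collect as much reward as the best arm would give (Lattimore and Szepesvári, 2020). When the arms come from a common population, knowledge of that population tells the agent how many arms are worth trying and how soon to give up on one. In practice this knowledge is rarely available.

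Zhu and Kveton (2022) modeled this situation as a *random-effect bandit*. Their algorithm ReUCB estimates the population mean, and their main theorem bounds its $n$-round Bayes regret by $O(\sqrt{Kn}\log n)$ in the Gaussian case. They note that both variances must be known and that they have no matching lower bound.

The $\sqrt n$ rate is not optimal. For fixed $K$ and regular priors, Lai (1987) showed that the Bayes regret grows asymptotically as $\log^2 n$. Atsidakou et al. (2023) proved finite-time upper bounds of this order and pointed out that finite-time logarithmic lower bounds were missing. These results do not identify the optimal regret when $K$ or the noise is large relative to the horizon, which is when the population matters most.

This paper has three contributions. First, we prove a finite-time Bayes regret lower bound for all values of the parameters. To our knowledge, it is the first finite-time logarithmic one, and it answers the question of Atsidakou et al. for i.i.d. Gaussian priors. Second, we design AdaReUCB, which is not told the prior mean, either variance, or the horizon. Third, we show that its regret matches the lower bound up to a universal constant. Thus a single algorithm is within a constant factor of the Bayes-optimal policy in every Gaussian random-effect bandit and at every horizon.

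## 2 RANDOM-EFFECT BANDITS

There are $K\ge2$ arms. Their means are drawn independently, and given the means, so are the rewards:
$$\mu_k\sim\mathcal N(\mu_0,\sigma_0^2),\qquad r_{k,j}\sim\mathcal N(\mu_k,\sigma^2),\qquad \sigma_0,\sigma>0 .$$
Let $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$. A policy that pulls arm $I_t$ in round $t$ has Bayes regret $R_n=\mathbb E\sum_{t=1}^n\Delta_{I_t}$.

Our results are stated in terms of
$$L=1+\log K,\qquad s=\frac{\sigma^2}{\sigma_0^2},\qquad h=L+s,\qquad N=\frac{n}{Kh}.$$
Informally, a typical arm can be rejected after about $1+s/L=h/L$ pulls, and a good agent spends at most about a $1/L$ fraction of its time on such arms. So it can afford one new arm every $h$ rounds, and it can try all arms when $N\ge1$.

We write $\log_+y=\max\{\log y,0\}$ and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The standard normal density is $\varphi$ and its upper tail is $Q$. We define $b\ge0$ by $Q(b)=1/K$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The standard facts (F1)–(F4) are listed in Appendix C.

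## 3 MODEL ESTIMATION

Our algorithm never needs $\mu_0$. It estimates the reward noise (Section 3.1) and $h$ (Section 3.2).

### 3.1 Estimating the Reward Noise

We group rounds into *steps*. In step $t$, one arm $A_t$ is pulled twice, with rewards $r$ and $r'$. We call $(r+r')/2$ an *observation* of the arm and set $D_t=(r-r')/2$. Given the means, these two quantities are independent Gaussians with variance $v=\sigma^2/2$, and $D_t$ has mean zero. We estimate $v$ by
$$\hat v_t=\frac1{t-1}\sum_{i<t}D_i^2,\qquad \hat v_1=0 .$$

Each step is either a *pilot step* or a *UCB step*, and the two kinds of observations are stored separately. The $j$-th pilot observation of arm $k$ is $X_{k,j}$, and its $j$-th UCB observation is $Y_{k,j}$. We write $\bar X_{k,j}$ and $\bar Y_{k,j}$ for the averages of the first $j$ of them. In the analysis, the infinite arrays $(X_{k,j})$, $(Y_{k,j})$, and $(D_t)$ are drawn in advance, with all entries independent given $\mu=(\mu_1,\dots,\mu_K)$. This does not change the law of the interaction.

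### 3.2 Estimating $h$

The *pilot arms* are the first $q=\min\{K,\lceil L\rceil+4\}$ arms. Let $d=q-1$, so that $d\ge\max\{1,\log K\}$. If $K\le5$, then $q=K$. If $K\ge6$, then $d\ge5$.

We estimate $s$ by the number of observations needed to see that the pilot arms differ. Let $V_j^2$ be the sample variance of $\bar X_{1,j},\dots,\bar X_{q,j}$, with divisor $d$. We say that $j\in\{1,2,4,\dots\}$ *passes* in step $t$ if
$$jV_j^2>64\,\hat v_t\,\gamma(t/j),\qquad\text{where } \gamma(y)=1+d^{-1}\log_+y. \tag{1}$$
Let $J_t$ be the smallest $j$ that passes, or $\infty$ if none does. Our estimate of $h$ is
$$\hat h_t=L+J_t .$$

To describe its accuracy, let $S^2$ be the sample variance of $\mu_1,\dots,\mu_q$, and define
$$\alpha=v/S^2,\qquad H=h+\alpha,\qquad x_t=\max\{1,\,t/(KH)\}.$$
Step $t$ is *good* if
$$v/2\le\hat v_t\le2v\qquad\text{and}\qquad\alpha\le J_t\le1+400\,\alpha\,\gamma(t/\alpha).$$

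**Proposition 1.** *Given $\mu$, the expected total number of steps that are not good is at most $C(1+\alpha)$. In every good step,*
$$L+\alpha\le\hat h_t\le\kappa H\sqrt{x_t},\qquad\kappa=804. \tag{2}$$

The proof is in Appendix A.

## 4 ALGORITHM

In a UCB step, only the first $m_t$ arms are considered. The number of arms, the confidence level, and the bonus after $j$ observations are
$$m_t=\min\Big\{K,\Big\lceil\frac t{\hat h_t}\Big\rceil\Big\},\qquad \ell_t=1+\log_+\frac{t}{K\hat h_t},\qquad c_t(j)=\sqrt{\frac{48\,\hat v_t}{j}\Big(\ell_t+\Big|\log\frac{jL}{\hat h_t}\Big|\Big)} . \tag{3}$$
An arm with $j\ge1$ UCB observations has index $U_{k,t}=\bar Y_{k,j}+c_t(j)$. An arm with none has $U_{k,t}=\infty$.

> **Algorithm 1** AdaReUCB. For steps $t=1,2,\dots$:
>
> 1. Check (1) for every power of two $j$ such that all pilot arms have at least $j$ pilot observations.
> 2. If no such $j$ passes, take a pilot step: $A_t$ is the next pilot arm in cyclic order.
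> 3. Otherwise $J_t$ is known. Take a UCB step: $A_t=\arg\max_{k\le m_t}U_{k,t}$, with ties going to the smallest $k$.
> 4. Pull $A_t$ twice, and record the observation and $D_t$.

The confidence level in the bonus is lowest at $j\approx h/L$, the sample size at which typical arms are rejected. Until step $t\approx Kh$, it is only a constant there, so we allow a constant probability that the best arm is underestimated. This is affordable because the next best arms are within about $\sigma_0/\sqrt L$ of it, and their indices fail independently.

### 4.1 Related Algorithm Designs

ReUCB starts by pulling every arm once. No such algorithm is optimal in all regimes. For $\sigma=\sigma_0=1$ and $n=K$, its regret is of order $K\sqrt L$, whereas Theorem 2 shows that the optimum is of order $K\log L/\sqrt L$.

Several ingredients of AdaReUCB have earlier sources. Opening arms gradually goes back to infinitely many-armed bandits (Berry et al., 1997; Wang et al., 2008). Bayati et al. (2020) subsample arms and use the fact that only one of many near-optimal arms needs to survive. These works assume bounded arm means. Confidence levels based on $t/K$ or $n/K$ appear in Audibert and Bubeck (2009) and Chan and Hu (2019), and Lattimore (2018) adapts the level to the data. A bonus whose logarithm is anchored at the rejection time appears in a stopping rule that Lattimore (2016) uses to bound the finite-horizon Gittins index for a known prior. We learn this anchor, and we use the same estimate to set the number of arms and the confidence level.

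## 5 REGRET ANALYSIS

Define the rate
$$\psi_n=\begin{cases}\dfrac{n}{\sqrt L}\,\min\Big\{L,\;1+\log\dfrac1N\Big\}, & N\le1,\\[3mm] K\sqrt L+\dfrac{Ks\,(1+\log N)}{\sqrt L}+s\sqrt L\,\log^2N, & N\ge1.\end{cases}$$
Both expressions equal $Kh/\sqrt L$ at $N=1$.

**Theorem 2.** *There are universal constants $c,C>0$ such that, for all $K\ge2$, $n\ge1$, $\mu_0\in\mathbb R$, and $\sigma_0,\sigma>0$:*

*(a) The Bayes regret of AdaReUCB satisfies $R_n\le C\sigma_0\psi_n$.*

*(b) Every policy, including randomized policies that know $n,\mu_0,\sigma_0,\sigma$, satisfies $R_n\ge c\,\sigma_0\psi_n$.*

### 5.1 Discussion

When $N\le1$, the agent cannot afford to try all arms, and the regret is nearly linear. When $N\ge1$, the three terms are the costs of trying each arm, of rejecting typical arms with enough confidence, and of separating the top few arms. In the comparisons below we set $\sigma_0=1$.

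**Zhu and Kveton (2022).** Their bound is at least its leading term, which is at least
$$2\sqrt{\frac{\log(1+n/s)}{\log(1+1/s)}\,Kn\log n}\ \ge\ c\sqrt{Kn\,(1+\min\{n,s\})\log n}.$$
From the definition of $\psi_n$, we have $\psi_n\le Cn\sqrt L$ and
$$\psi_n\le C\,\frac{Kh}{\sqrt L}\sqrt N=C\sqrt{Kn(1+s/L)} .$$
So, up to a universal constant, our bound is smaller by a factor of at least $\sqrt{\log n}$ for all parameter values. For large $n$, it replaces $\sqrt n\log n$ by $\log^2n$. It also removes the assumption that the variances are known.

**Logarithmic bounds.** The closest upper bound is Corollary 2 of Atsidakou et al. (2023), for BayesUCB with a known prior, noise, and horizon. At their confidence level $1/n$, it has a $\log^2n$ term and additive terms of order $Ks\log^{3/2}n$ and $K^2$. The additive terms can dominate. For $s=K$ and $n=K^2$, they exceed the trivial bound $Cn\sqrt L$, while the optimal regret is of order $n/\sqrt L$. In this example the optimum is also below the minimax rate $\sigma\sqrt{Kn}=n$.

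**Lower bounds.** The bound of Lai (1987) is asymptotic with $K$ fixed. Chan and Hu (2019) let $K$ grow polynomially in $n$, but their bounds are asymptotic and apply to uniformly good policies. Bayati et al. (2020) prove an $\Omega(\min\{K,\sqrt n\})$ bound for regular priors on $[0,1]$. Zhu, Duchi, and Van Roy (2026) prove nearly matching bounds for linear-Gaussian bandits on a ball, where the rate is $\sqrt n$. Theorem 2(b) holds for every policy and horizon, and it is tight in all parameters at once.

**Limitations.** The proofs use the Gaussian model. The constants are large, and we do not recover the exact asymptotic constant that Lai obtains for fixed $K$. We have not evaluated AdaReUCB empirically.

The decisions of AdaReUCB are unchanged by the map $r\mapsto(r-\mu_0)/\sigma_0$, and the class of all policies is preserved by it. In the proofs we therefore assume that $\mu_0=0$, $\sigma_0=1$, and $\sigma^2=s$.

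### 5.2 Proof of Theorem 2(a)

Let $W=\mu_*-\min_k\mu_k$. By Lemma 3(a) in Appendix B, $\|W\|_2\le C\sqrt L$. If $n<h\sqrt K$, then $\psi_n\ge n\sqrt L/2$, and the claim follows from $R_n\le n\,\mathbb EW$. So assume that $n\ge h\sqrt K$. Set
$$x=\max\{1,N\},\qquad \ell=1+\log x,\qquad m=\min\{K,\lceil n/h\rceil\}.$$
We repeatedly use
$$\psi_n\ge\frac{\min\{n,Kh\}+Ks\log x}{\sqrt L}+s\sqrt L\log^2x,\qquad mh\le2\min\{n,Kh\}. \tag{4}$$

Let $\mathcal F$ be the $\sigma$-algebra generated by $\mu$, $(X_{k,j})$, and $(D_t)$. The event that step $t$ is good and the quantities in (3) are $\mathcal F$-measurable. The noise terms $Y_{k,j}-\mu_k$ are independent of $\mathcal F$.

In a good step $t$, call arm $k$ *valid* if $\bar Y_{k,j}+c_t(j)\ge\mu_k$ for all $j\ge1$. Given $\mathcal F$, the arms fail to be valid independently, with a common probability $p_t$. Since $\hat v_t\ge v/2$, Lemma 4 and (2) give
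$$p_t\le3e^{-4\ell_t}\le\min\{1/2,\;Cx_t^{-2}\}. \tag{5}$$
Let $B_t$ be the set of valid arms in $[m_t]$. For $B\subseteq[K]$, let $M_B=\max_{k\in B}\mu_k$, with $M_\emptyset=\min_k\mu_k$.

The first $n$ rounds lie within the first $n$ steps. Hence
$$R_n\le2\,\mathbb E[T_1+T_2+T_3],$$
where $T_i$ is the sum of $\Delta_{A_t}$ over the steps $t\le n$ of type $i$:

1. steps that are not good, and good pilot steps;
2. good UCB steps with $\Delta_{A_t}\le2(\mu_*-M_{B_t})$;
3. all other good UCB steps.

For $K\ge6$, (F2) gives $\|\alpha\|_2\le Cs$ and $\|H\|_2\le Ch$. For $K\le5$, we use Lemma 5 instead.

**The first term.** If $t$ is a pilot step, then fewer than $qJ_t$ pilot steps precede it. So there are at most $q(1+400\alpha\gamma(n/\alpha))$ good pilot steps up to step $n$. Since $q\le4L$ and $q\le2d$, Proposition 1 yields
$$\mathbb E[T_1\mid\mu]\le CW\big(\min\{n,L(1+\alpha)\}+\alpha\log_+(n/\alpha)\big).$$
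For $K\le5$, Lemma 5 gives $\mathbb ET_1\le C\psi_n$. For $K\ge6$, we use $n/s=NK(1+L/s)$ to get
$$\alpha\log_+(n/\alpha)\le s+\alpha\log_+(n/s)\le s+\alpha(\log x+L+L/s).$$
By the Cauchy–Schwarz inequality, $\mathbb ET_1\le C\sqrt L\,(Lh+s\log x)$. This is at most $C\psi_n$ by (4), because $L^2h\le C\sqrt K\,h\le C\min\{n,Kh\}$ and $L\le K$.

**The second term.** Let $G_i=\mathbb E[\mu_*-M_B\mid\mu]$, where $B$ is a uniformly random subset of $[i]$, independent of $\mu$. Since $M_B$ is nondecreasing in $B$, the sequence $G_i$ is nonincreasing. For the same reason, (5) implies that in a good step
$$\mathbb E[\mu_*-M_{B_t}\mid\mathcal F]\le G_{m_t}.$$

If $t\le\kappa^2KH$, then (2) gives $\hat h_t\le\kappa^2H$, so $m_t\ge\lceil t/(\kappa^2H)\rceil$. For $t\le n$, this ceiling is at most $m$, and it takes each value at most $\kappa^2H+1$ times. These steps contribute at most $CH\sum_{i\le m}G_i$.

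If $t>\kappa^2KH$, then (2) gives $t/\hat h_t\ge K\sqrt{x_t}/\kappa\ge K$, so $m_t=K$. Writing $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the sorted means,
$$\mathbb E[\mu_*-M_{B_t}\mid\mathcal F]=\sum_{i=1}^{K-1}p_t^i\,(\mu_{(i)}-\mu_{(i+1)})\le2p_tG_K\le C\Big(\frac{KH}{t}\Big)^2G_K .$$
These steps contribute at most $CKHG_K$. They occur only if $m=K$, in which case $KG_K\le\sum_{i\le m}G_i$. Therefore
$$\mathbb E[T_2\mid\mathcal F]\le\min\Big\{nW,\;CH\sum_{i\le m}G_i\Big\}.$$

For $K\le5$, this is at most $CW\min\{n,h+\alpha\}$, and Lemma 5 applies. For $K\ge6$, the Cauchy–Schwarz inequality and Lemma 3(b) give
$$\mathbb ET_2\le\frac{Ch}{\sqrt L}\sum_{i\le m}\Big(1+\log\frac Ki\Big)\le\frac{Cmh}{\sqrt L}\Big(1+\log\frac Km\Big)\le C\psi_n .$$
In the last step, either $N\ge1$ and $m=K$, or $K^{-1/2}\le N<1$ and $1+\log(K/m)\le1+\log(1/N)\le L$.

**The third term.** Let $\mathcal S=\{e^{-3}x^{-4}\le S^2\le8x^2\}$. At both endpoints $y$ we have $ye^{1-y}\le e^{-2}x^{-4}$. So (F2) gives $\mathbb P(\mathcal S^c)\le2e^{-d}x^{-2d}\le2/(Kx^2)$, and
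$$\mathbb E[T_3\mathbf 1_{\mathcal S^c}]\le n\|W\|_2\,\mathbb P(\mathcal S^c)^{1/2}\le C\min\{n,Kh\}\sqrt{L/K}\le C\psi_n .$$

On $\mathcal S$, (2) and $x_t\le x$ show that every good step $t\le n$ has
$$\frac{h}{16x^2}\le\hat h_t\le Chx^5 .$$
This has two consequences. First, $m_t\le16m$, since either $m=K$ or $x=1$. Second, $|\log(\hat h_t/h)|\le C\ell$. Also, for $j\ge1$, the inequalities $jL/h\le jL/s$ and $h/(jL)\le1+s/(jL)$ give $|\log(jL/h)|\le|\log(jL/s)|+\log2$. Thus the bonus has a deterministic bound,
$$c_t(j)^2\le\bar c(j)^2:=\frac{Cs}{j}\Big(\ell+\Big|\log\frac{jL}s\Big|\Big).$$

Consider a step of type 3 with $A_t=k$. The set $B_t$ is nonempty, since otherwise $\Delta_k>2W$. Arm $k$ has the highest index, so
$$U_{k,t}\ge M_{B_t}>\mu_k+\Delta_k/2 .$$
On $\mathcal S$, the number $j$ of earlier UCB observations of arm $k$ therefore satisfies
$$j=0,\qquad\text{or}\qquad\bar Y_{k,j}-\mu_k>\Delta_k/4,\qquad\text{or}\qquad\bar c(j)>\Delta_k/4 .$$
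Each pair $(k,j)$ occurs in at most one UCB step. Given $\mu$, the expected number of $j$ in the second case is at most $\sum_{j\ge1}e^{-j\Delta_k^2/(32v)}\le16s/\Delta_k^2$. In the third case, $y=j\Delta_k^2/s$ satisfies
$$y\le C\big(\ell+|\log(\Delta_k^2/L)|+|\log y|\big).$$
Since $\ell\ge1$, this forces $y\le C(\ell+|\log(\Delta_k^2/L)|)$. Finally, no arm is chosen in more than $n$ steps, and the gaps are identically distributed. Hence
$$\mathbb E[T_3\mathbf 1_{\mathcal S}]\le Cm\,\mathbb E[\Delta_1+f(\Delta_1)],\qquad f(\delta)=\min\Big\{n\delta,\;\frac s\delta\Big(\ell+\Big|\log\frac{\delta^2}L\Big|\Big)\Big\}, \tag{6}$$
with $f(0)=0$.

We have $\mathbb E\Delta_1\le C\sqrt L\le Ch/\sqrt L$. To bound $\mathbb Ef(\Delta_1)$, we cover $(0,\infty)$ by three ranges.

- If $\delta>\sqrt L/2$, then $f(\delta)\le Cs\ell/\sqrt L$.
- If $1/\sqrt L<\delta\le\sqrt L/2$, then $f(\delta)\le s\sqrt L(\ell+2\log L)$. This range has probability at most $C/L^2$ by Lemma 3(c), so it contributes at most $Cs\ell/\sqrt L$.
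- On $(0,1/\sqrt L]$, the density of $\Delta_1$ is at most $C\sqrt L/K$ by Lemma 3(d). Split this range at $\delta_0=(KLx)^{-1/2}$. The integral of $f$ below $\delta_0$ is at most $n\delta_0^2\le h/L$. The integral above $\delta_0$ is at most $s(\ell+\log(KL^2x))\log(Kx)\le Cs(L^2+\log^2x)$.

Since $L^3\le CK$, these bounds add up to
$$\mathbb E[\Delta_1+f(\Delta_1)]\le C\Big(\frac{h+s\log x}{\sqrt L}+\frac{s\sqrt L\log^2x}{K}\Big).$$
By (6) and (4), $\mathbb E[T_3\mathbf 1_{\mathcal S}]\le C\psi_n$. This proves part (a). ∎

### 5.3 Proof of Theorem 2(b)

Fix a policy, and let $n_k$ be the number of pulls of arm $k$ in $n$ rounds. For a given $k$, condition on the other means $\mu_{-k}$ and write
$$M=\max_{i\ne k}\mu_i,\qquad u(y)=\mathbb E[n_k\mid\mu_k=y,\ \mu_{-k}].$$
Lemma 6 compares the values of $u$ at two points. Define
$$g_k(y)=(M-y)_+\,u(y)+(y-M)_+\,(n-u(y)).$$
At $y=\mu_k$, the first terms sum over $k$ to $R_n$ in expectation. The second terms sum to at most $R_n$ in expectation, because every suboptimal pull costs at least the gap between the two best arms. Thus
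$$2R_n\ge\sum_{k=1}^K\mathbb E\int g_k(y)\varphi(y)\,dy. \tag{7}$$

Define $b'$ by $Q(b')=1/(4K)$, and let $\mathcal E=\{b\le M\le b'\}$. Then
$$\mathbb P(\mathcal E)\ge1-\tfrac14-(1-1/K)^{K-1}\ge\tfrac14 .$$
By (F1), $b'\le2\sqrt L$ and $\varphi(b')\ge c\sqrt L/K$. Hence
$$\varphi(z)\ge c\sqrt L/K\qquad\text{for all } z\in[-1,\;b'+2/\sqrt L]. \tag{8}$$

**Separating the top arms.** For $\delta>0$, Lemma 6(a) with $w=1$ and $\rho=2\delta$ gives
$$g_k(M-\delta)+g_k(M+\delta)\ge\frac s{4\delta}\log\Big(1+\frac{n\delta^2}s\Big).$$
On $\mathcal E$, (8) applies to $M\pm\delta$ whenever $\delta\le1/\sqrt L$. By (7),
$$R_n\ge c\,s\sqrt L\int_0^{1/\sqrt L}\log_+\Big(\frac{n\delta^2}s\Big)\frac{d\delta}\delta=\frac{c\,s\sqrt L}4\log_+^2\frac n{sL}\ge\frac{c\,s\sqrt L}4\log_+^2N, \tag{9}$$
where the last step uses $sL\le Kh$.

**Rejecting typical arms.** For $\theta\in[1,2]$, pair $y=-\theta$ with $z=M+\theta/\sqrt L$. On $\mathcal E$, we have $M-y\ge1+b\ge c\sqrt L$ and $z-y\le6\sqrt L$. Use (8) and $dz=d\theta/\sqrt L$, and then Lemma 6(a) with $w=1/(KL)$ and $\rho=6\sqrt L$. On $\mathcal E$, this gives
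$$\int g_k\varphi\ \ge\ c\sqrt L\int_1^2\Big(u(y)+\frac{n-u(z)}{KL}\Big)d\theta\ \ge\ \frac{cs}{\sqrt L}\log\Big(1+\frac n{Ks}\Big).$$
By (7),
$$R_n\ge\frac{cKs}{\sqrt L}\log\Big(1+\frac n{Ks}\Big)\ge\frac{cKs}{\sqrt L}\log_+N. \tag{10}$$

**Short horizons.** We now bound the average reward of the policy by a quantile of the prior. This amounts to an upper bound on the finite-horizon Gittins index. The case $s\le L$ follows Lattimore (2016, Theorem 1), whose lower bound on the index already has the scale $n/h$. The case $s>L$ needs a change of measure.

We choose universal constants in this order: a small $\varepsilon\in(0,1)$, a small $\varepsilon_1\le\varepsilon$, and a large $K_0\ge\varepsilon_1^{-2}$. Suppose that $K\ge K_0$ and $N\le\varepsilon_1$. Let
$$\nu=\max\{n/h,\sqrt K\}\le\varepsilon_1K,$$
and define $\lambda$ by $Q(\lambda)=\varepsilon/\nu$. Then $1/K\le Q(\lambda)\le K^{-1/2}$. For large $K_0$, (F1) gives $1\le\sqrt L/2\le\lambda\le b$.

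Let $\underline u=\inf_{y\in[-1,0]}u(y)$. We claim that
$$u(z)\le8\nu(1+z)^2\,\underline u\qquad\text{for all }z\ge\lambda .$$
If $s\le L$, this follows from the first bound in Lemma 6(b), as $n\le2L\nu\le8\nu z^2$. If $s>L$, it follows from the second bound, as $n/s\le2\nu$. Consequently,
$$\int_\lambda^\infty(z-\lambda)u(z)\varphi(z)\,dz\le8\nu\underline u\,\varphi(\lambda)\int_0^\infty w(1+\lambda+w)^2e^{-\lambda w}\,dw\le C\nu\underline u\,\varphi(\lambda)\le C\varepsilon\lambda\underline u,$$
where the last step uses $\varphi(\lambda)\le2\lambda Q(\lambda)$. On the other side, restricting to $[-1,0]$ gives
$$\int_{-\infty}^\lambda(\lambda-y)u(y)\varphi(y)\,dy\ge\lambda\underline u/3 .$$
Fix $\varepsilon$ so that $C\varepsilon\le1/3$. Then $\mathbb E[(\mu_k-\lambda)n_k]\le0$ for every $k$. Summing over $k$ gives $R_n\ge n(\mathbb E\mu_*-\lambda)$.

By Lemma 3(a), $\mathbb E\mu_*\ge b-C/\sqrt L$. By (F1), $b-\lambda\ge\log(\varepsilon K/\nu)/(3\sqrt L)$. Since $K/\nu\ge1/\varepsilon_1$, a small enough $\varepsilon_1$ gives
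$$R_n\ge\frac{cn}{\sqrt L}\Big(1+\log\frac K\nu\Big)\ge\frac c2\,\psi_n\qquad(K\ge K_0,\ N\le\varepsilon_1). \tag{11}$$

**Combining the bounds.** Let $K\ge K_0$. The case $N\le\varepsilon_1$ is (11). If $N>\varepsilon_1$, apply (11) to the first $\lfloor\varepsilon_1Kh\rfloor\ge\varepsilon_1Kh/2$ rounds to get $R_n\ge cKh/\sqrt L$. For $N\le1$ this suffices, because $\psi_n\le Kh/\sqrt L$. For $N\ge1$, averaging it with (9) and (10) gives $R_n\ge c\psi_n$.

Now let $K<K_0$, so that $K$ and $L$ are bounded by universal constants. The first round gives $R_n\ge\mathbb E\mu_*\ge1/\sqrt\pi$. The first inequality in (10) gives $R_n\ge c\min\{n,Ks\}$. Hence $R_n\ge c\min\{n,Kh\}$. This suffices for $N\le1$, and for $N\ge1$ we again average it with (9) and (10). ∎

## 6 CONCLUSIONS

We showed that the optimal Bayes regret of the Gaussian random-effect bandit is $\sigma_0\psi_n$ up to a universal constant, and that it can be attained knowing only the number of arms. Knowing the prior, the noise, and the horizon is therefore worth at most a constant factor.

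Two questions remain. One is the exact leading constant when $K$ and $n$ grow together. The other is how far such adaptivity extends beyond Gaussian random effects, since the rate at which AdaReUCB opens arms is tied to the Gaussian tail.

## References

- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023. arXiv:2306.09136.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.
- D. Berry, R. Chen, A. Zame, D. Heath, and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.
- H. P. Chan and S. Hu. Optimal UCB adjustments for large arm sizes. arXiv:1909.02229, 2019.
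- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- T. Lattimore. Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *COLT*, 2016. arXiv:1511.06014.
- T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19(20), 2018.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Wang, J.-Y. Audibert, and R. Munos. Algorithms for infinitely many-armed bandits. *NeurIPS*, 2008.
- R. Zhu and B. Kveton. Random effect bandits. *AISTATS*, 2022. arXiv:2106.12200.
- Y. Zhu, J. C. Duchi, and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

## A Proof of Proposition 1

Condition on $\mu$. Since $d\ge1$, the map $y\mapsto y\,\gamma(t/y)$ is nondecreasing on $(0,\infty)$. Let $j_t$ be the smallest element of $\{1,2,4,\dots\}$ that exceeds $200\alpha\gamma(t/\alpha)$. Then $j_t\le1+400\alpha\gamma(t/\alpha)$.

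Let $E_j$ be the sample standard deviation of $(\bar X_{k,j}-\mu_k)_{k\le q}$. The sample standard deviation is a seminorm, so $|V_j-S|\le E_j$. Moreover, $djE_j^2/v\sim\chi_d^2$. By Markov's inequality and (F2),
$$\mathbb P\big(jE_j^2>8v\gamma(t/j)\big)\le2^{d/2}e^{-2d-2\log_+(t/j)}\le(j/t)^2 .$$
By (F2) again, $\hat v_t\notin[v/2,2v]$ with probability at most $Ce^{-ct}$. So, except with probability $Ce^{-ct}+2(j_t/t)^2$, we have $\hat v_t\in[v/2,2v]$ and $jE_j^2\le8v\gamma(t/j)$ for all powers of two $j\le j_t$. We show that step $t$ is then good.

For $j=j_t$, we have $j>\alpha$, so $jS^2>200v\gamma(t/j)$. Thus
$$\sqrt j\,V_j>(\sqrt{200}-\sqrt8)\sqrt{v\gamma(t/j)}=\sqrt{128\,v\gamma(t/j)},$$
and $j_t$ passes. If some $j\le j_t$ passes, then $\sqrt j\,S>(\sqrt{32}-\sqrt8)\sqrt v$, so $j>8\alpha$. Hence $\alpha\le J_t\le j_t$.

Let $\beta=1+\alpha$. For $t\ge\beta$, we have $j_t\le401\beta\gamma(t/\beta)\le C\beta(t/\beta)^{1/4}$. The expected number of steps that are not good is therefore at most
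$$\beta+C\sum_{t\ge\beta}\big(e^{-ct}+(\beta/t)^{3/2}\big)\le C\beta .$$

The lower bound in (2) holds by the definition of a good step. For the upper bound, $d\ge\max\{1,\log K\}$ gives $\gamma(t/H)\le2+\log x_t\le2\sqrt{x_t}$. So
$$\hat h_t\le L+1+400H\gamma(t/H)\le804H\sqrt{x_t}.\qquad∎$$

## B Lemmas

Throughout this section, $\mu_0=0$ and $\sigma_0=1$.

**Lemma 3.** *For $1\le i\le K$, let $\eta_i=(1+\log(K/i))/\sqrt L$. Then:*

*(a) $\|M_{[i]}-b\|_2\le C\eta_i$. In particular, $\|\mu_*-b\|_2\le C/\sqrt L$ and $\|W\|_2\le C\sqrt L$.*

*(b) $\|G_i\|_2\le C\eta_i$.*

*(c) $\mathbb P(\Delta_1\le\sqrt L/2)\le C/L^2$.*

*(d) On $(0,1/\sqrt L]$, the density of $\Delta_1$ is at most $C\sqrt L/K$.*

*Proof.* Since $L\le(1+\log(K/i))(1+\log i)$, we have
$$\sqrt L\,e^{-i/16}\le C\eta_i. \tag{12}$$

(a) Let $\Lambda=-\log Q$. For $z\ge0$, integrating the lower bound on $\Lambda'$ in (F1) gives $|\Lambda(z)-\Lambda(b)|\ge|z-b|(1+b)/6$. As $\Lambda$ is increasing, it follows that for all real $z$,
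$$|z-b|\le\frac{6\,|\Lambda(z)-\log K|}{1+b}+(-z)_+ .$$
The variable $\Lambda(M_{[i]})$ is the maximum of $i$ independent standard exponentials. Its mean $\sum_{j\le i}1/j$ lies in $[\log i,1+\log i]$, and its variance $\sum_{j\le i}1/j^2$ is at most 2. So the first term at $z=M_{[i]}$ has norm at most $C\eta_i$. For the second term,
$$\mathbb E(-M_{[i]})_+^2\le\mathbb E[\mu_1^2\mathbf 1\{M_{[i]}<0\}]=2^{-i},$$
and (12) applies. By symmetry, $\|W\|_2\le2\|\mu_*\|_2\le C\sqrt L$.

(b) By Jensen's inequality, $\|G_i\|_2\le\|\mu_*-M_B\|_2$ for a uniformly random $B\subseteq[i]$. For each fixed $B$ with $|B|\ge i/4$, part (a) bounds this norm by $C\eta_i$. The event $|B|<i/4$ is independent of $\mu$ and has probability at most $e^{-i/8}$ by Hoeffding's inequality. It contributes at most $e^{-i/16}\|W\|_2$, which is at most $C\eta_i$ by (12).

(c) We may assume that $K$ is large, so that $b\ge\sqrt L$ by (F1). If $\Delta_1\le b/2$, then $\mu_1\ge b/4$ or $\mu_*\le3b/4$. By part (a) and Markov's inequality, the probability of this is at most $e^{-L/32}+C/L^2$.

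(d) The density at $\delta>0$ is $\mathbb E\varphi(M-\delta)$, where $M=\max_{k\ge2}\mu_k$. Let $Z=M_+/\sqrt L$. For $\delta\le1/\sqrt L$, (F1) gives
$$\varphi(M-\delta)\le\varphi(M)e^{Z}\le(1+M_+)Q(M)e^Z\le\sqrt L\,Q(M)e^{2Z}.$$
The variable $Q(M)$ is the minimum of $K-1$ independent uniforms, so $\|Q(M)\|_2\le\sqrt2/K$. For $y\ge\sqrt2$, we have $\mathbb P(Z\ge y)\le Ke^{-Ly^2/2}\le e^{1-y^2/2}$, so $\|e^{2Z}\|_2\le C$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 4.** *Let $Z_j$ be the partial sums of i.i.d. $\mathcal N(0,v)$ variables. For any real $j_0>0$ and $l\ge1$,*
$$\mathbb P\Big(\exists j\ge1:\ Z_j>\sqrt{24vj\,(l+|\log(j/j_0)|)}\Big)\le3e^{-4l}.$$

*Proof.* For $i\in\mathbb Z$ and $j\in[j_0e^i,j_0e^{i+1})$, we have $|\log(j/j_0)|\ge r_i:=\max\{i,-i-1\}$. By (F3), a crossing in this block has probability at most $e^{-(12/e)(l+r_i)}\le e^{-4(l+r_i)}$. Each nonnegative integer equals $r_i$ for exactly two values of $i$, and $2/(1-e^{-4})\le3$. ∎

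**Lemma 5.** *If $K\le5$, then*
$$\mathbb E\big[W\big(\min\{n,h+\alpha\}+\alpha\log_+(n/\alpha)\big)\big]\le C\psi_n .$$

*Proof.* All arms are pilot arms, so $W\le\sqrt{2d}\,S$. Since $dS^2\sim\chi^2_d$ with $1\le d\le4$, the density of $S$ is at most $C$, and $\mathbb ES\le1$. Both $\min\{n,\alpha\}$ and $\alpha\log_+(n/\alpha)$ are at most $2\alpha\log(1+n/\alpha)$. So the expectation is at most $C(\min\{n,h\}+vF)$, where
$$F=\mathbb E\big[S^{-1}\log(1+yS^2)\big],\qquad y=n/v .$$
From $\log(1+yS^2)\le yS^2$, we get $vF\le n$. Splitting at $S=1$, we also get
$$F\le C\int_0^1\frac{\log(1+yz^2)}{z}\,dz+\log(1+y)+1\le C(1+\log_+^2y).$$
Since $y=2NK(1+L/s)$, we have $\log_+y\le\log_+N+3+\sqrt{L/s}$. Hence
$$vF\le C\min\{n,\;h+s\log_+^2N\}\le C\psi_n .$$
The term $\min\{n,h\}$ is also at most $C\psi_n$. ∎

**Lemma 6.** *The function $u$ in Section 5.3 has the following properties.*

*(a) If $\rho>0$, $|z-y|\le\rho$, and $0<w\le1$, then*
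$$u(y)+w(n-u(z))\ge\frac s{\rho^2}\log\Big(1+\frac{wn\rho^2}{4s}\Big).$$

*(b) For all $y$ and $z$,*
$$u(z)\le n\,u(y)\qquad\text{and}\qquad u(z)\le\Big(2+\frac{n(z-y)^2}s\Big)u(y).$$

*Proof.* Let $P_y$ be the law of the history given $\mu_k=y$ and $\mu_{-k}$. By (F4),
$$\mathrm{KL}(P_y,P_z)=u(y)(z-y)^2/(2s).$$

(a) Let $\theta=\rho^2/(2s)$. Apply the Bretagnolle–Huber inequality to the events $\{n_k\ge i\}$ and sum over $i\in[n]$. This gives $u(y)+n-u(z)\ge(n/2)e^{-\theta u(y)}$. Hence
$$u(y)+w(n-u(z))\ge\frac{u(y)}2+\frac w2\big(u(y)+n-u(z)\big)\ge\frac1{2\theta}\Big(\theta u(y)+\frac{wn\theta}2e^{-\theta u(y)}\Big).$$
Now use $r+Ae^{-r}\ge\log(e^r+A)\ge\log(1+A)$ for $r,A\ge0$.

(b) The probability that arm $k$ is ever pulled does not depend on $\mu_k$. So $u(z)\le nP_y(n_k\ge1)\le n\,u(y)$. For the second bound, the triangle inequality in $L^2$ and $n_k/n\le1$ give
$$\sqrt{u(z)/n}\le\sqrt{u(y)/n}+\Big(\int\big(\sqrt{dP_y}-\sqrt{dP_z}\big)^2\Big)^{1/2}.$$
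Squaring and using (F4), we get $u(z)\le2u(y)+2n\,\mathrm{KL}(P_y,P_z)$. ∎

## C Some Facts

**(F1) Gaussian tails.** Let $\Lambda=-\log Q$, so that $\Lambda'=\varphi/Q$. For $z\ge0$, the standard bounds on the Mills ratio give
$$\frac{1+z}3\le\Lambda'(z)\le1+z,\qquad \frac{z^2}2\le\Lambda(z)\le\log2+z+\frac{z^2}2 .$$
For $z<0$, we have $\Lambda'(z)\le1$. In particular, $\sqrt{L/2}\le1+b\le3\sqrt L$.

**(F2) Chi-squared variables.** Let $Z\sim\chi_d^2/d$. Both $\mathbb P(Z\ge y)$ for $y\ge1$ and $\mathbb P(Z\le y)$ for $0<y\le1$ are at most $(ye^{1-y})^{d/2}$. Also $\mathbb Ee^{dZ/4}=2^{d/2}$. For $d\ge5$, we have $\mathbb EZ^{-2}=d^2/((d-2)(d-4))\le9$.

**(F3) Maximal inequality.** If $Z_j$ are the partial sums of i.i.d. $\mathcal N(0,v)$ variables, then $\mathbb P(\exists j\le T: Z_j\ge y)\le e^{-y^2/(2vT)}$ for all $y,T>0$.

**(F4) Change of measure.** For probability measures $P,P'$ and any event $A$,
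$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')},\qquad\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\mathrm{KL}(P,P').$$
The first is the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2). The second is Lemma 2.4 of Tsybakov (2009). If $P$ and $P'$ are the laws of the history of one policy in two bandits with arm distributions $(P_k)$ and $(P'_k)$, then
$$\mathrm{KL}(P,P')=\sum_k\mathbb E_P[n_k]\,\mathrm{KL}(P_k,P_k')$$
(Lattimore and Szepesvári, 2020, Lemma 15.1).
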